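\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[top=3cm, bottom=3cm, left=2.5cm, right=2.5cm]{geometry}
\allowdisplaybreaks

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\title{Multi-Scale Additive Quantizers Adapt to Intrinsic Dimension}
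\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study additive quantizers, which reconstruct a point as a sum of $s$ code vectors, one from each of $s$ codebooks of size $p$. They have $k=p^s$ reconstruction points but store only $sp$ vectors. We prove that on every smooth compact manifold of dimension $d$, in an ambient space of any dimension, they achieve distortion $O(k^{-2/(d(2+\ln s))})$. Up to the factor $2+\ln s$, this is the exponent of the best unconstrained quantizer. The construction combines a multi-scale expansion of the local coordinates with polynomial interpolation, and it can be carried out from random samples. We also prove two converse results. On every manifold with a nonsingular second fundamental form, an additive quantizer with even $s$ loses at least a quarter of the optimal exponent. Among encoders that treat the local coordinates separately, as ours does, the factor $\ln s$ is necessary when $d$ is large, including its leading constant.
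\end{abstract}

\section{Introduction}

High-dimensional data often lie close to a set of low dimension, and a good representation should cost only what that dimension requires. In vector quantization the benchmark is well known. For data on a $d$-dimensional manifold in $\R^D$, the best quantizer with $k$ code vectors has distortion of order $k^{-2/d}$, whatever $D$ is \cite{graf,gruber}. Tree-based methods, such as random projection trees \cite{dasgupta} and the reconstruction trees of Cecini, De Vito and Rosasco \cite{cecini}, replace the global search of $k$-means by a coarse-to-fine one and retain the dependence on $d$. However, they still store a vector for each cell, so that accuracy $\delta$ requires about $\delta^{-d}$ vectors.

There are two standard ways to reduce this number. The first is to raise the order of approximation in each cell. Geometric multi-resolution analysis (GMRA) uses tangent planes, and reaches distortion $p^{-4/d}$ with $p$ stored vectors, of which $d+1$ are combined for each point \cite{allard,maggioni,liao}. Local polynomials of degree $m-1$ reach $p^{-2m/d}$, but they combine $\binom{d+m-1}{d}$ vectors, each with a real coefficient. The second way is additive quantization, where a point is reconstructed as a plain sum of $s$ stored vectors \cite{juang,jegou,babenko}. It achieves distortion $k^{-2/D}$ with $k=p^s$, a rate governed by the ambient dimension.

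A question raised in \cite{cecini} is how much is lost by using piecewise constant reconstructions instead of the higher-order ones of GMRA. We show that piecewise constant reconstructions can exploit smoothness of every order, provided that a few of them are added together. The number of summands needed depends on neither $d$ nor $D$. With $H_s=1+\frac12+\dots+\frac1s$, our main result gives distortion
\[
O\big(k^{-2/(d(1+H_s))}\big),\qquad k=p^s,
\]
on every smooth compact $d$-manifold. Six codebooks already improve on the rate $p^{-4/d}$ of GMRA, in every dimension. The dimension-free rate $p^{-1}$ is reached with $O(d\ln d)$ summands, while local polynomials need exponentially many in $d$, and no dictionary can do with fewer than $d/3$.

We then ask whether the factor $1+H_s$ is needed. We prove that on a curved manifold it cannot be replaced by anything smaller than $4/3$ when $s$ is even. For coordinatewise encoders and $d\gg s$, we prove that the best factor is $(1+o(1))\ln s$. For unrestricted encoders we do not close the gap between $4/3$ and $1+H_s$. Our results concern exponents: the constants do not depend on $D$, but they grow quickly with $d$ and $s$.

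Section~\ref{sec:aq} sets up the problem. Section~\ref{sec:alg} describes the quantizer and its relation to earlier work, and Section~\ref{sec:ass} gives the assumptions. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}, with the more standard arguments left to the Appendix.

\section{Additive quantization \& distortion}\label{sec:aq}

The data space $\X$ is a real separable Hilbert space, for example $\R^D$, and $X$ is a random vector in $\X$ with law $\rho$. We write $\sharp A$ for the cardinality of a set $A$.

An \emph{additive quantizer} with $s$ codebooks of size $p$ is a family $\A=(A_1,\dots,A_s)$ of nonempty subsets of $\X$ with $\sharp A_i\le p$. It maps $x$ to a nearest point $P_\A(x)$ of
\[
A_1+\dots+A_s=\{a_1+\dots+a_s : a_i\in A_i\}.
\]
Its expected distortion, and the best possible one, are
\[
\Er[\A]=\E\norm{X-P_\A(X)}^2,\qquad \Er_{s,p}(\rho)=\inf_\A\Er[\A].
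\]
A point is encoded with $s\log_2p$ bits. The case $s=1$ is ordinary vector quantization.

\begin{remark}[Why sums]
The decoder is linear in the code vectors. Hence, once the $sp$ inner products of a query with the code vectors are tabulated, its inner product with any encoded point takes $s$ look-ups. This is the reason for the use of such quantizers in similarity search \cite{jegou,babenko}. A decoder that applies a nonlinear chart to quantized coordinates does not have this property.
\end{remark}

\begin{remark}[Sparse dictionaries]
As observed in \cite{cecini}, a vector quantizer is a dictionary used with one active atom and coefficient one. In the same way, $A_1\cup\dots\cup A_s$ is a dictionary of at most $sp$ atoms, used with $s$ active atoms. All our upper bounds are therefore also bounds for $s$-sparse dictionary learning.
\end{remark}

\section{Multi-scale additive quantization via interpolation}\label{sec:alg}

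The starting observation is elementary. Let $y=y_0+y_1/q$, where $y_0,y_1\in\{0,\dots,q-1\}^d$, and let $F:\R^d\to\X$ be quadratic. Then $\tau\mapsto F(y_0+\tau y_1)$ has degree two, so $F(y)$ is a fixed linear combination of
\[
F(y_0),\qquad F(y_0+y_1),\qquad F(y_0+2y_1).
\]
Each of these takes $O(q^d)$ values, although $y$ takes $q^{2d}$. Three summands suffice however many monomials $F$ has.

For degree $m$ and $m$ digits, the same argument needs about $m^2$ summands. To do better, we group the digits by scale. Fine digits are small, so only their low powers matter, and they can be grouped into long blocks.

\subsection{Patches and blocks}

Fix an integer $m\ge2$ and a number $L\ge1$.

\begin{definition}
An $(m,L)$-patch is a polynomial map $F(y)=\sum_{|\alpha|<m}v_\alpha y^\alpha$ from $\R^d$ to $\X$ such that
\[
\sum_{|\alpha|=j}\norm{v_\alpha}\le L^j,\qquad 1\le j<m.
\]
\end{definition}

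We use patches on the cube $[0,h]^d$, where $h=q^{-b}$ for integers $q\ge2$ and $b\ge1$. For each $y$ in this cube we fix a digit expansion
\[
y=\sum_{j>b}y_jq^{-j},\qquad y_j\in\{0,\dots,q-1\}^d,
\]
using the same rule in each coordinate.

\begin{definition}
Let $\lambda$ be a positive integer. A block system is a partition $\B$ of $\{b+1,\dots,mb\}$ into intervals $I=\{j_I+1,\dots,j_I+\ell_I\}$ such that
\begin{equation}\label{eq:block}
\ell_I\le\lambda w_I,\qquad\text{where}\quad w_I=\lfloor j_I/b\rfloor\in\{1,\dots,m-1\}.
\end{equation}
We call $w_I$ the weight of $I$.
\end{definition}

The digits of $y$ in a block are the coefficients of a polynomial in one variable,
\[
Y_I(\tau)=\sum_{i=0}^{\ell_I-1}y_{j_I+1+i}\,\tau^i .
\]
The contribution of the block to $y$ is $q^{-j_I-1}Y_I(1/q)$. We write $Y(\tau)=(Y_I(\tau))_{I\in\B}$.

\subsection{Interpolation codebooks}

Introduce a variable $V_I\in\R^d$ for each block, and give each of its coordinates the weight $w_I$. The weight of a monomial is the sum of the weights of its factors. For a patch $F$, let $\widetilde F$ be the polynomial in $(V_I)_{I\in\B}$ obtained by expanding
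\[
F\Big(\sum_{I\in\B}q^{-j_I-1}V_I\Big)
\]
and deleting all monomials of weight at least $m$.

Set $K=\lambda(m-1)$ and assume that $s$ divides $K$. Split the nodes $0,\dots,K-1$ into sets $N_1,\dots,N_s$ of equal size, and let
\[
\omega_\nu=\prod_{0\le\mu<K,\ \mu\ne\nu}\frac{1/q-\mu}{\nu-\mu}
\]
be the Lagrange weights for evaluation at $1/q$. Given a finite family $\F$ of patches, the code vectors and codebooks are
\begin{equation}\label{eq:code}
a_i(F,y)=\sum_{\nu\in N_i}\omega_\nu\,\widetilde F(Y(\nu)),\qquad
A_i=\{a_i(F,y):F\in\F,\ y\in[0,h]^d\}.
\end{equation}
To encode a point, one finds its patch and its local coordinates $y$, and evaluates the block polynomials at the integer nodes. The patch and these integers are the indices of the code vectors.

\subsection{Comparison with related topics}

\paragraph{Reconstruction trees and GMRA}
The patches play the role of the cells at one level of a partition tree. Reconstruction trees \cite{cecini} attach a mean to each cell. GMRA \cite{allard,maggioni,liao} and $k$-flats \cite{canas} attach an affine space. We attach a polynomial, and \eqref{eq:code} converts it into a short sum of piecewise constant maps. The level sets of these maps are arithmetic sets scattered through the cell.

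\paragraph{Product and residual quantization}
Product quantizers \cite{jegou} place the codebooks in orthogonal subspaces. If the projection of the data on one of them is still $d$-dimensional, the distortion is at least of order $p^{-2/d}$, whatever $s$ is. See \cite{fang} for a recent comparison with unconstrained quantizers on low-dimensional data. Residual quantizers \cite{juang} choose the summands greedily, and general additive quantizers \cite{babenko} are trained by local optimization. We make no claim about the output of these procedures. We know of no earlier bound for additive quantizers on curved manifolds whose exponent is independent of $D$ and nearly linear in $s$.

\paragraph{Table methods and fast arithmetic}
Bipartite and multipartite tables evaluate a smooth scalar function as a sum of look-ups, each indexed by a subset of the input digits \cite{dassarma,muller,dinechin}. Our indices are linear combinations of digits. Reading digits as polynomial coefficients and interpolating is Toom's method of multiplication \cite{toom}. Splitting an argument into blocks whose length grows with their position is the ``bit-burst'' idea of Brent \cite{brent}. The closest result in spirit is the data structure of Kedlaya and Umans \cite{kedlaya}, which evaluates a polynomial over a finite ring from tables of its values modulo small primes. Our construction combines these three ideas to obtain a purely additive approximation over the reals.

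\paragraph{Secret sharing and diversity coding}
The lower bound for coordinatewise encoders has two known ingredients. One is the obstruction to multiplicative secret sharing of Barkol, Ishai and Weinreb \cite{barkol}, of which we use a quantitative real version. The other is the entropy inequality behind priority encoding and multilevel diversity coding \cite{albanese,roche}. We link them by a greedy covering argument. The lower bound for general encoders counts four-cycles, as in \cite{kst} and in the study of convex subsets of Minkowski sums \cite{eisenbrand}. Here the sums are only approximate, and the count has to be made scale by scale.

\section{General assumptions and manifold setting}\label{sec:ass}

The approximation results only require the support of $\rho$ to be covered by smooth charts. The charts need not be injective.

\begin{assumption}\label{ass:charts}
The support $\M$ of $\rho$ is contained in the union of the images of $J$ maps $f:[0,1]^d\to\X$ of class $C^m$, each satisfying $\sup\norm f\le L$ and
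\[
\sum_{|\alpha|=j}\frac{\sup\norm{\partial^\alpha f}}{\alpha!}\le L^j,\qquad 1\le j\le m.
\]
\end{assumption}

Every compact $C^m$ submanifold of dimension $d$ satisfies this for some $J$ and $L$. For a compact real-analytic submanifold, Cauchy's estimates show that the same $J$ and $L$ work for all $m$.

For learning from samples we use the usual manifold model.

\begin{assumption}\label{ass:manifold}
The support $\M$ is a compact $d$-dimensional $C^m$ submanifold without boundary, contained in the ball $B(0,L)$, and $\rho$ is at least $1/L$ times the volume measure of $\M$. For each $z\in\M$, with tangent space $T_z$, there is a map $g_z$ from the ball of radius $1/L$ in $T_z$ to $T_z^\perp$ such that $g_z(0)=0$, $Dg_z(0)=0$, the derivatives of $g_z$ up to order $m$ are bounded by $L$, and
\[
\M\cap B(z,1/L)\subset z+\operatorname{graph}(g_z)\subset\M .
\]
\end{assumption}

We write $A\lesssim B$ if $A\le CB$ for a constant that depends only on $d,m,s,J,L$ and on any other fixed parameters in the statement at hand. The constant never depends on $p$, on the sample size, or on the dimension of $\X$.

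\section{Main results}\label{sec:main}

For integers $m\ge2$ and $s\ge1$, define
\[
\gamma(m,s)=\frac{m}{1+(m-1)H_{m-1}/s}.
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:charts}, for all $s,p\ge1$ there is an additive quantizer $\A$ with $s$ codebooks of size $p$ such that
\[
\Er[\A]\le\sup_{x\in\M}\norm{x-P_\A(x)}^2\lesssim p^{-2\gamma(m,s)/d}.
\]
\end{theorem}

For comparison, $k$-means corresponds to $\gamma=1$ and GMRA to $\gamma=2$, while $\gamma(4,6)=48/23>2$. Moreover $\gamma(m,s)\ge(1-\epsilon)m$ as soon as $s\ge mH_m/\epsilon$. Thus the exponent of local polynomial approximation is approached with a number of summands that does not depend on $d$.

Assumption~\ref{ass:charts} for a given order implies it for all lower orders. Applying the theorem with the order $\min\{m,s+1\}$ gives the following.

\begin{corollary}\label{cor:smooth}
Under Assumption~\ref{ass:charts},
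\[
\Er_{s,p}(\rho)\lesssim p^{-\frac{2\min\{m,s\}}{d(1+H_s)}} .
\]
In particular, on a compact $C^\infty$ manifold, $\Er_{s,p}(\rho)\lesssim k^{-2/(d(1+H_s))}$ for every $s$, where $k=p^s$.
\end{corollary}

On an analytic manifold, $s$ can grow with the accuracy.

\begin{theorem}\label{thm:analytic}
Suppose that Assumption~\ref{ass:charts} holds for all $m$ with the same $J$ and $L$. For $0<\delta\le\delta_0(J,L)$, set $\Lambda=\ln(1/\delta)$. There is an additive quantizer with $\sup_{x\in\M}\norm{x-P_\A(x)}\le\delta$ and
\[
s\le4\sqrt\Lambda,\qquad \ln p\le Cd\sqrt\Lambda\,\ln\Lambda,
\]
where $C$ is an absolute constant.
\end{theorem}

The code length is then $O(d\Lambda\ln\Lambda)$, within a factor $O(\ln\ln(1/\delta))$ of that of an optimal quantizer on a $d$-manifold. The number of stored vectors falls from $\delta^{-d}$ to $\delta^{-o(1)}$.

The rate of Theorem~\ref{thm:main} can also be attained from data.

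\begin{theorem}\label{thm:sample}
Let Assumption~\ref{ass:manifold} hold and fix $\beta>0$. From $n\ge2$ independent samples of $\rho$, and the values of $d,m,L$, one can construct an additive quantizer $\widehat\A$ with $s$ codebooks of size $p$ such that, with probability at least $1-n^{-\beta}$,
\[
\Er[\widehat\A]\le\sup_{x\in\M}\norm{x-P_{\widehat\A}(x)}^2\lesssim p^{-2\gamma(m,s)/d}+\Big(\frac{\ln n}{n}\Big)^{2m/d}.
\]
\end{theorem}

The second term is the square of the rate obtained by Aamari and Levrard \cite{aamari} for estimating a $C^m$ manifold in Hausdorff distance. As in their work, the patches are estimated by local polynomial fitting.

\subsection{Lower bounds}

We begin with three elementary bounds. The first two show that the exponent in Corollary~\ref{cor:smooth} is optimal up to the factor $1+H_s$, for all $d$, $m$ and $s$. The third shows that real coefficients can improve the exponent by at most a factor $2(1+H_s)$ when $s\le\min\{m,d/2\}$.

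\begin{proposition}\label{prop:easy}
\begin{enumerate}[a)]
\item If $\rho(B(x,r))\lesssim r^d$ for all $x$ and $r$, then $\Er_{s,p}(\rho)\gtrsim p^{-2s/d}$.
\item Let $\X$ be infinite-dimensional. For each $p$ there is a law $\rho$ satisfying Assumption~\ref{ass:charts}, with $J=1$ and $L=L(d,m)$, such that $\Er_{s,p}(\rho)\gtrsim p^{-2m/d}$.
\item Let $\rho$ be as in a), with support in $B(0,L)$, and let $s<d$. Every dictionary of $sp$ atoms, used with $s$ active atoms and arbitrary real coefficients, has expected distortion $\gtrsim p^{-2s/(d-s)}$.
\end{enumerate}
\end{proposition}

For the uniform law on a flat cube, the bound in a) is attained by giving one digit to each codebook. Curvature rules this out, for every individual manifold and every encoder.

\begin{theorem}\label{thm:curved}
Let Assumption~\ref{ass:manifold} hold. Suppose that at some $z\in\M$ the second fundamental form is nonsingular, that is, $D^2g_z(0)(u,v)\ne0$ for all nonzero $u,v\in T_z$. Then for every even $s$ there is $c=c(\rho,s)>0$ such that
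\[
\Er_{s,p}(\rho)\ge c\,p^{-\frac34\cdot\frac{2s}{d}}\,(\ln p)^{-3/d},\qquad p\ge2 .
\]
\end{theorem}

The hypothesis holds for every closed curve. It also holds whenever the first and second partial derivatives of a chart are linearly independent at some point. For $s=2$ the exponent is exact, by the bipartite table method \cite{dassarma}. Indeed, let $u_0,u_1,u_2$ be the contributions of the first three digits of $u$ in base $q$. Then
\[
f(u)=f(u_0+u_1)+Df(u_0)u_2+O(q^{-3}),
\]
and each of the two terms takes at most $q^{2d}$ values.

Our last result explains the harmonic number. Let $X=f(U)$, where $U$ is uniform on $[0,1]^d$.

\begin{definition}
A coordinatewise code with $s$ codebooks of size $p$ consists of measurable maps $\phi_{ij}:[0,1]\to\{1,\dots,p_{ij}\}$ with $\prod_{j=1}^dp_{ij}\le p$ for $1\le i\le s$, and of arbitrary $\X$-valued tables $a_i$. Its reconstruction is
\[
\widehat f(u)=\sum_{i=1}^sa_i\big(\phi_{i1}(u_1),\dots,\phi_{id}(u_d)\big).
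\]
\end{definition}

No structure is imposed on the maps $\phi_{ij}$. The class includes tables indexed by subsets of digits or by residues of the coordinates. It also includes the construction in Theorem~\ref{thm:main} for one chart.

\begin{theorem}\label{thm:coord}
Let $d\ge s$ and let $f:[0,1]^d\to\X$ be of class $C^s$. Suppose that there is $\kappa>0$ such that, for each $S\subset\{1,\dots,d\}$ with $1\le\sharp S\le s$, the mixed derivative $\partial_Sf$ satisfies $\langle\partial_Sf,e_S\rangle\ge\kappa$ on the cube for some unit vector $e_S$. Then every coordinatewise code satisfies
\[
\E\,\big\lVert f(U)-\widehat f(U)\big\rVert^2\gtrsim p^{-2\theta},\qquad \theta=\sum_{r=1}^s\frac1{(d-s+r)H_r}.
\]
\end{theorem}

An example, with $\kappa=1$, is the polynomial embedding $f(u)=(\prod_{j\in S}u_j)_S$. Both $\gamma(s+1,s)=(s+1)/(1+H_s)$ and $\sum_{r\le s}1/H_r$ are asymptotic to $s/\ln s$. Hence, for smooth charts as in the theorem, the optimal distortion exponent of coordinatewise codes is
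\[
(1+o(1))\,\frac{2s}{d\ln s}\qquad\text{as } s\to\infty\text{ and } d/s\to\infty .
\]

\section{Proofs}\label{sec:proofs}

All the upper bounds follow from one estimate.

\begin{proposition}\label{prop:code}
Let $\F$ be a finite family of $(m,L)$-patches, let $\B$ be a block system, and suppose that $4Lh\le1$. The codebooks \eqref{eq:code} satisfy
\begin{equation}\label{eq:size}
\sharp A_i\le\sharp\F\,\Big(q^{\sharp\B}K^{(m-1)b}\Big)^{dK/s},
\end{equation}
and, for all $F\in\F$ and $y\in[0,h]^d$,
\begin{equation}\label{eq:err}
\Big\lVert F(y)-\sum_{i=1}^sa_i(F,y)\Big\rVert\le(2Lh)^m .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Size.} For $0\le\nu<K$, each coordinate of $Y_I(\nu)$ is an integer between $0$ and
\[
(q-1)\sum_{i<\ell_I}\nu^i\le(q-1)(\nu+1)^{\ell_I-1}\le(q-1)K^{\ell_I-1}.
\]
So it takes at most $qK^{\ell_I}$ values. Since $\sum_I\ell_I=(m-1)b$, the array $Y(\nu)$ takes at most $(q^{\sharp\B}K^{(m-1)b})^d$ values. The vector $a_i(F,y)$ is determined by $F$ and by $K/s$ such arrays, which gives \eqref{eq:size}.

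\emph{Interpolation.} Consider a nonconstant monomial of $\widetilde F$, with factors from the blocks $I_1,\dots,I_j$, repetitions allowed. After the substitution $V=Y(\tau)$, condition \eqref{eq:block} shows that its degree in $\tau$ is at most
\[
\sum_{t=1}^j(\ell_{I_t}-1)<\lambda\sum_{t=1}^jw_{I_t}\le\lambda(m-1)=K .
\]
Thus $\tau\mapsto\widetilde F(Y(\tau))$ has degree less than $K$, and Lagrange's formula gives the exact identity
\[
\sum_{i=1}^sa_i(F,y)=\widetilde F(Y(1/q)).
\]

\emph{Truncation.} Write $y=z_1+\dots+z_m$. For $w<m$, $z_w$ is the total contribution of the blocks of weight $w$, and $z_m=\sum_{j>mb}y_jq^{-j}$. Only digits in positions beyond $wb$ contribute to $z_w$, so its coordinates lie in $[0,h^w]$.

Expand each monomial $y^\alpha$ of degree $j\ge1$ by choosing one summand $z_{w_t}$ in each of its $j$ factors. The terms with $W=w_1+\dots+w_j<m$ are exactly those retained in $\widetilde F(Y(1/q))$. Every other term is at most $h^W$, and there are at most $\binom{W-1}{j-1}$ terms with a given $W$. Therefore
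\[
\big\lVert F(y)-\widetilde F(Y(1/q))\big\rVert
\le\sum_{W\ge m}h^W\sum_{j=1}^W\binom{W-1}{j-1}L^j
\le\frac12\sum_{W\ge m}(2Lh)^W\le(2Lh)^m. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Divide the domain of each chart into $h^{-d}$ cubes of side $h$. On each cube, take the Taylor polynomial of degree $m-1$ at the lowest corner. This gives a family $\F$ of at most $Jh^{-d}$ $(m,L)$-patches. By Taylor's formula, every $x\in\M$ is within $(Lh)^m$ of some $F(y)$ with $F\in\F$ and $y\in[0,h]^d$. By \eqref{eq:err}, for any block system and $4Lh\le1$,
\begin{equation}\label{eq:total}
\sup_{x\in\M}\norm{x-P_\A(x)}\le2(2Lh)^m .
\end{equation}

Choose $\lambda=s$ and $b=s\,(m-1)!$. For each $w=1,\dots,m-1$, split the positions $wb+1,\dots,(w+1)b$ into $b/(sw)$ consecutive blocks of length $sw$. These blocks have weight $w$, so \eqref{eq:block} holds. Moreover
\[
\sharp\B=\frac bs\,H_{m-1},\qquad \frac Ks=m-1 .
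\]
Since $K$ and $b$ depend only on $m$ and $s$, \eqref{eq:size} gives
\begin{equation}\label{eq:size2}
\sharp A_i\le C\,h^{-d}\,h^{-d(m-1)H_{m-1}/s}=C\,h^{-dm/\gamma},\qquad\gamma=\gamma(m,s).
\end{equation}

Let $q$ be the largest integer with $Cq^{bdm/\gamma}\le p$. If $p$ exceeds a constant, then $q\ge2$, $4Lh\le1$ and $h^m\lesssim p^{-\gamma/d}$, so \eqref{eq:total} proves the claim. For smaller $p$, take $A_i=\{0\}$, which has error at most $L$.

When $J=1$, the $i$-th code vector is indexed by the first $b$ digits of each coordinate and by the corresponding coordinates of $Y_I(\nu)$, for $I\in\B$ and $\nu\in N_i$. Bound \eqref{eq:size2} was obtained by multiplying the ranges of these indices. Hence the code is coordinatewise.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:analytic}]
Let $m=2^r$ be the least power of two with $m\ge2\sqrt\Lambda$. Take $b=\lambda=1$, $s=K=m-1$ and $q=2^m$. Use the $r$ blocks $\{2^l+1,\dots,2^{l+1}\}$, $0\le l<r$, each of which has length equal to its weight.

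For small $\delta$ we have $4Lh\le1$, and \eqref{eq:total} bounds the error by
\[
2(2L\,2^{-m})^m\le2^{-m^2/2}\le\delta .
\]
Since $K^{m-1}\le2^{rm}=q^r$, bound \eqref{eq:size} gives $\sharp A_i\le Jq^{d(1+2r)}$. The claim follows from $m\le4\sqrt\Lambda$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:curved}]
In this proof, constants may depend on $\rho$. Write $g=g_z$ and $f(u)=z+u+g(u)$. Let $\kappa>0$ be the minimum of $\norm{D^2g(0)(u,v)}$ over unit vectors. Choose a cube $Q\subset T_z$ centered at $0$, so small that $g$ is defined on $3Q$ and $\norm{D^2g-D^2g(0)}\le\kappa/2$ there.

\emph{Approximate parallelograms are small.} For $u_1,\dots,u_4\in Q$ we claim that
\begin{equation}\label{eq:par}
\norm{f(u_1)-f(u_2)+f(u_3)-f(u_4)}\le4\delta\quad\Longrightarrow\quad\norm{u_1-u_2}\,\norm{u_1-u_4}\lesssim\delta .
\end{equation}
Indeed, projection on $T_z$ shows that $u_3$ is within $4\delta$ of $u'=u_2+u_4-u_1\in3Q$. Projection on $T_z^\perp$ then gives $\norm{g(u_1)-g(u_2)+g(u')-g(u_4)}\lesssim\delta$. This second difference is an average of $D^2g(\cdot)(u_2-u_1,u_4-u_1)$ over points of $3Q$. Its norm is therefore at least $\frac\kappa2\norm{u_1-u_2}\norm{u_1-u_4}$, which proves \eqref{eq:par}.

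\emph{A labelled graph.} Given $\A$, let $A$ be the sum of the first $s/2$ codebooks and $A'$ the sum of the others. Each has at most $P=p^{s/2}$ elements. Let $\delta^2=C\,\Er[\A]$. For a suitable $C$, Markov's inequality shows that $\dist(f(u),A+A')\le\delta$ on at least half of the volume of $Q$. We may assume that $\delta$ is below a small constant.

In this part of $Q$, choose a $3\delta$-separated set of $\gtrsim\delta^{-d}$ points. For each chosen $u$, pick $(a,a')\in A\times A'$ with $\norm{f(u)-a-a'}\le\delta$, and regard this pair as an edge with label $u$. Distinct labels give distinct edges, since $\norm{f(u)-f(\tilde u)}\ge\norm{u-\tilde u}$. We obtain a simple bipartite graph on disjoint copies of $A$ and $A'$.

\emph{Pruning at one scale.} Suppose that we have a subgraph in which the labels at each vertex form a set of diameter at most $r$, where $2\delta\le r\le\operatorname{diam}Q$. At each non-isolated vertex $v$, choose a label $u_v$ that minimizes the number of labels at $v$ farther than $r/4$ from it. Call this number $e_v$, and delete these edges, simultaneously for all $v$. Afterwards the diameters are at most $r/2$.

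To bound $\sum_ve_v$, tile $T_z$ by cubes $R$ of side $r$. Let $V_R$ be the set of vertices with $u_v\in R$, and let $P_R$ be the number of vertices with $u_v$ within $2r$ of $R$. Then $\sharp V_R\le P_R$ and $\sum_RP_R\lesssim P$.

Call an ordered path $v'vv''$ \emph{wide} if its two labels are more than $r/4$ apart. By the choice of $u_v$, there are at least $\deg(v)\,e_v\ge e_v^2$ wide paths with middle vertex $v$. If $v\in V_R$, both endpoints are among the vertices counted by $P_R$.

Now fix the endpoints. Two wide paths between them, with labels $(u_1,u_2)$ and $(u_4,u_3)$, satisfy the hypothesis of \eqref{eq:par}. Hence $\norm{u_1-u_4}\lesssim\delta/r$. The first label determines the path, and labels are $3\delta$-separated, so there are $\lesssim r^{-d}$ wide paths with these endpoints. Thus $\sum_{v\in V_R}e_v^2\lesssim r^{-d}P_R^2$, and the Cauchy--Schwarz inequality gives
\[
\sum_{v\in V_R}e_v\lesssim r^{-d/2}P_R^{3/2}.
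\]
All labels at vertices of $V_R$ are within $r$ of $R$, so the same sum is also $\lesssim(r/\delta)^d$. The geometric mean of the two bounds, with weights $2/3$ and $1/3$, is $P_R\,\delta^{-d/3}$. Summing over $R$, we have deleted $\lesssim P\delta^{-d/3}$ edges.

\emph{Conclusion.} Start from $r=\operatorname{diam}Q$ and halve $r$ until $r<2\delta$. At that point each vertex has at most one edge. Therefore
\[
\delta^{-d}\lesssim P+P\,\delta^{-d/3}\ln(1/\delta).
\]
This gives first $\ln(1/\delta)\lesssim\ln P$, and then $\delta^2\gtrsim(P\ln P)^{-3/d}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:coord}]
Let $\Er=\E\lVert f(U)-\widehat f(U)\rVert^2$. For a coordinate $j$ and a nonempty set of codebooks $G\subset\{1,\dots,s\}$, define $o_j(G)\in(0,\infty)$ by
\[
4^{-o_j(G)}=\E\,\Var\big(U_j\mid\phi_{ij}(U_j),\ i\in G\big).
\]
It measures how many leading bits of $U_j$ the indices in $G$ reveal.

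\emph{Every partition reveals many bits.} Let $G_1,\dots,G_t$ be a partition of $\{1,\dots,s\}$, and let $j_1,\dots,j_t$ be distinct coordinates. We claim that
\begin{equation}\label{eq:partition}
\sqrt\Er\ge\kappa\,2^{-s}\,2^{-\sum_lo_{j_l}(G_l)} .
\end{equation}
Independently for each $l$, let $U'_{j_l}$ be a conditionally independent copy of $U_{j_l}$ given $(\phi_{ij_l}(U_{j_l}))_{i\in G_l}$. Consider the $2^t$ vectors obtained from $U$ by replacing any subset of the coordinates $U_{j_l}$ by their copies. Each is uniform on the cube. Let $\Delta$ denote the alternating sum of the values of a function at these vectors.

If $i\in G_l$, the $i$-th summand of $\widehat f$ is unchanged when $U_{j_l}$ is replaced by $U'_{j_l}$. Hence $\Delta\widehat f=0$, and the $L^2$ norm of $\Delta f$ is at most $2^t\sqrt\Er$. On the other hand, with $S=\{j_1,\dots,j_t\}$, the vector $\Delta f$ is, up to sign, the integral of $\partial_Sf$ over a $t$-dimensional box. Thus
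\[
\norm{\Delta f}\ge\kappa\prod_l|U_{j_l}-U'_{j_l}| .
\]
The factors are independent, with second moments $2\cdot4^{-o_{j_l}(G_l)}$. This proves \eqref{eq:partition}.

\emph{Some partition reveals few bits.} We choose the pairs $(G_l,j_l)$ greedily. At a given stage, let $R$ be the set of codebooks not yet covered, and let $r=\sharp R\ge1$. At most $s-r$ coordinates have been used, so at least $d-s+r$ are unused. Choose a nonempty $G\subset R$ and an unused $j$ that minimize $o_j(G)/\sharp G$, and let $w$ be the minimum.

For every unused $j'$ and every nonempty $G'\subset R$ we have $o_{j'}(G')\ge w\,\sharp G'$. Lemma~\ref{lem:pet} then gives
\[
\frac1r\sum_{i\in R}\log_2p_{ij'}\ge(w-5)H_r .
\]
Summing over $d-s+r$ unused coordinates yields $\log_2p\ge(d-s+r)(w-5)H_r$. Since $(d-s+r)H_r$ increases with $r$,
\[
o_j(G)=w\,\sharp G\le5\,\sharp G+\sum_{r'=r-\sharp G+1}^{r}\frac{\log_2p}{(d-s+r')H_{r'}} .
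\]
Over all stages, the ranges of $r'$ partition $\{1,\dots,s\}$. Hence $\sum_lo_{j_l}(G_l)\le5s+\theta\log_2p$, and \eqref{eq:partition} gives $\sqrt\Er\ge\kappa\,2^{-6s}p^{-\theta}$.
\end{proof}

\section{Conclusions}

On a smooth manifold, a sum of $s$ small codebooks achieves the exponent of one codebook of size $p^s$, up to a factor logarithmic in $s$ and independent of the ambient dimension. The codebooks can be learned from samples. Curvature forces some loss, and for coordinatewise encoders in high intrinsic dimension the logarithmic factor is asymptotically exact.

The main open question is whether an encoder that mixes the coordinates can replace $\ln s$ by a constant. A negative answer would be a lower bound for linear data structures that evaluate polynomials, and strong bounds of this kind are known to be difficult \cite{dvir}. It would also be useful to reduce the constants, and to understand whether local training methods can find codebooks with the arithmetic structure used here.

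\appendix

\section{Further proofs}

\subsection{Learning the patches}

\begin{proof}[Proof of Thm.~\ref{thm:sample}]
Assumption~\ref{ass:manifold} gives $\rho(B(z,r))\gtrsim r^d$ for $z\in\M$ and $r\le1$. Hence an $r$-separated subset of $\M$ has $\lesssim r^{-d}$ points. By a union bound over a maximal $r/2$-separated set, the sample is $r$-dense in $\M$ except with probability $Cr^{-d}\exp(-cnr^d)$. This is at most $n^{-\beta}$ for $r=r_n=C'(\ln n/n)^{1/d}$. We work on the event that the sample is $r_n$-dense.

Fix points $\xi_\nu\in[0,1]^d$ at which interpolation by polynomials of degree less than $m$ is uniquely solvable. Choose $\epsilon=\epsilon(d,m)\le1/(8d)$ so small that the interpolation matrix has a uniformly bounded inverse when each point is moved by at most $\epsilon$. For a scale $h=q^{-b}$ to be chosen below, set
\[
\eta=\max\{h,\ r_n/\epsilon\}.
\]
We may assume that $\eta$ is below a small constant, since otherwise $A_i=\{0\}$ suffices. Let $Z$ be a maximal $\eta$-separated subset of the sample. Then $\sharp Z\lesssim\eta^{-d}$, and $Z$ is $2\eta$-dense in $\M$.

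\emph{Local coordinates.} For $z\in Z$, choose $d$ sample points within $\eta$ of $z$ whose differences from $z$ span a parallelepiped of maximal volume. Let $T$ be the span of these differences. If $e_1,\dots,e_d$ is an orthonormal basis of $T_z$, there are sample points within $\epsilon\eta+L\eta^2$ of each $z+\eta e_i/2$. So the maximal volume is $\gtrsim\eta^d$. The chosen differences have norm at most $\eta$, and therefore their least singular value is $\gtrsim\eta$. Each is within $L\eta^2$ of $T_z$, so the angle between $T$ and $T_z$ is $\lesssim\eta$.

By the inverse function theorem, a neighbourhood of $z$ in $\M$ of constant radius is a graph over $T$, with derivatives up to order $m$ bounded by a constant. Use orthonormal coordinates on $T$, shifted so that $z$ has coordinates $(2\eta,\dots,2\eta)$. We obtain a parametrization $\psi:[0,4\eta]^d\to\M$ whose image contains $\M\cap B(z,2\eta)$. The coordinates of nearby sample points are computed by orthogonal projection on $T$.

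\emph{Interpolation.} For each $\nu$, select a sample point within $C\eta$ of $z$ whose coordinates are within $\epsilon\eta$ of $4\eta\xi_\nu$. One exists by density. Let $F_z$ be the polynomial of degree less than $m$ that maps the coordinates of these points to the points themselves, and let $F_z^0$ be the Taylor polynomial of $\psi$ at $0$ of degree $m-1$.

At the selected nodes, $F_z-F_z^0$ has norm $\lesssim\eta^m$. After rescaling by $4\eta$, the choice of $\epsilon$ shows that its coefficient of $y^\alpha$ has norm $\lesssim\eta^{m-|\alpha|}$. Hence $F_z$ has bounded coefficients, and $\norm{F_z-\psi}\lesssim\eta^m$ on $[0,4\eta]^d$.

\emph{Codebooks.} Cover $[0,4\eta]^d$ by at most $(5\eta/h)^d$ cubes of side $h$, and re-expand $F_z$ at their lowest corners. Over all $z$, this gives $\lesssim h^{-d}$ $(m,L')$-patches with $L'\lesssim1$. Every point of $\M$ is at distance $\lesssim\eta^m$ from the image of $[0,h]^d$ under one of them.

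Apply Proposition~\ref{prop:code} with the block system from the proof of Theorem~\ref{thm:main}. Bound \eqref{eq:size2} holds with a new constant, and we choose $q$ as in that proof. The error is then $\lesssim\eta^m\lesssim p^{-\gamma/d}+r_n^m$.
\end{proof}

\subsection{Elementary lower bounds}

\begin{proof}[Proof of Prop.~\ref{prop:easy}]
a) The balls of radius $\delta$ around the reconstruction points have total mass $\lesssim p^s\delta^d$. This is at most $1/2$ for $\delta=cp^{-s/d}$, so the distortion is at least $\delta^2/2$.

b) Let $h=1/\lceil(2sp)^{1/d}\rceil$, and divide $[0,1]^d$ into $N=h^{-d}\ge2sp$ cubes $Q$ with lowest corners $u_Q$. Fix a nonzero smooth function $\varphi$ supported in $(0,1)^d$ and an orthonormal basis $(e_Q)$ of $\R^N$. Let $\rho$ be the image of the uniform law under
\[
f(u)=\Big(u,\ h^m\sum_Q\varphi\big((u-u_Q)/h\big)\,e_Q\Big)\in\R^{d+N}\subset\X .
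\]
The bumps have disjoint supports, so Assumption~\ref{ass:charts} holds with $L=L(d,m)$. The projections of all code vectors on $\R^N$ span a subspace $V$ of dimension at most $N/2$. Hence
\[
\Er[\A]\ge h^{2m}\norm{\varphi}_{L^2}^2\,\frac1N\sum_Q\dist(e_Q,V)^2\ge\frac12\,h^{2m}\norm\varphi_{L^2}^2\gtrsim p^{-2m/d}.
\]

c) The reconstructions lie in at most $(sp)^s$ subspaces of dimension at most $s$. For $\delta\le1$, the part of $B(0,L)$ within $\delta$ of one such subspace is covered by $\lesssim\delta^{-s}$ balls of radius $2\delta$, so it has mass $\lesssim\delta^{d-s}$. Take $\delta=cp^{-s/(d-s)}$ and conclude as in a).
\end{proof}

\section{Auxiliary results}

We write $\Ent$ for Shannon entropy in bits, and $Z_G=(Z_i)_{i\in G}$. For random variables $Z_1,\dots,Z_r,W$ taking finitely many values, set
\[
h_t(W)=\frac1t\binom rt^{-1}\sum_{\sharp G=t}\Ent(Z_G\mid W),\qquad1\le t\le r,
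\]
and $h_{r+1}(W)=0$. Han's inequality \cite{han}, applied conditionally on $W$, states that $h_t(W)\ge h_{t+1}(W)$. The next lemma is a mean-square form of the converse in \cite{albanese,roche}, and the proof follows theirs.

\begin{lemma}\label{lem:pet}
Let $U$ be uniform on $[0,1)$, and let $Z_1,\dots,Z_r$ be measurable functions of $U$ taking at most $p_1,\dots,p_r$ values. Let $w\ge0$, and suppose that $\E\Var(U\mid Z_G)\le4^{-w\sharp G}$ for every nonempty $G$. Then
\[
\frac1r\sum_{i=1}^r\log_2p_i\ge(w-5)H_r .
\]
\end{lemma}

\begin{proof}
Let $W_t=\lfloor2^{\lfloor wt\rfloor}U\rfloor$. Then $W_0$ is constant, $W_t$ determines $W_{t-1}$, and $\Ent(W_t\mid W_{t-1})\ge w-1$.

For $\sharp G=t$, the integer random variable
\[
N=W_t-\big\lfloor2^{\lfloor wt\rfloor}\,\E[U\mid Z_G]\big\rfloor
\]
satisfies $\E|N|\le2$. Comparison with the probability distribution $2^{-|j|}/3$ on the integers gives
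\[
\Ent(W_t\mid Z_G)\le\Ent(N)\le\E|N|+\log_23\le4 .
\]
By the chain rule,
\[
\Ent(Z_G\mid W_{t-1})-\Ent(Z_G\mid W_t)=\Ent(W_t\mid W_{t-1})-\Ent(W_t\mid W_{t-1},Z_G)\ge w-5 .
\]
Averaging over $G$, dividing by $t$ and using Han's inequality, we get
\[
h_t(W_{t-1})\ge h_{t+1}(W_t)+\frac{w-5}{t}.
\]
The sum over $t=1,\dots,r$ gives $h_1(W_0)\ge(w-5)H_r$. Finally, $h_1(W_0)\le\frac1r\sum_i\log_2p_i$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aamari}
E.~Aamari and C.~Levrard.
\newblock Nonasymptotic rates for manifold, tangent space and curvature estimation.
\newblock {\em Ann. Statist.}, 47(1):177--204, 2019.

\bibitem{albanese}
A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby, and M.~Sudan.
\newblock Priority encoding transmission.
\newblock {\em IEEE Trans. Inform. Theory}, 42(6):1737--1744, 1996.

\bibitem{allard}
W.~K. Allard, G.~Chen, and M.~Maggioni.
\newblock Multi-scale geometric methods for data sets {II}: Geometric multi-resolution analysis.
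\newblock {\em Appl. Comput. Harmon. Anal.}, 32(3):435--462, 2012.

\bibitem{babenko}
A.~Babenko and V.~Lempitsky.
\newblock Additive quantization for extreme vector compression.
\newblock In {\em CVPR}, pages 931--938, 2014.

\bibitem{barkol}
O.~Barkol, Y.~Ishai, and E.~Weinreb.
\newblock On $d$-multiplicative secret sharing.
\newblock {\em J. Cryptology}, 23(4):580--593, 2010.

\bibitem{brent}
R.~P. Brent.
\newblock The complexity of multiple-precision arithmetic.
\newblock In {\em The Complexity of Computational Problem Solving}, pages 126--165. University of Queensland Press, 1976.

\bibitem{canas}
G.~Canas, T.~Poggio, and L.~Rosasco.
\newblock Learning manifolds with k-means and k-flats.
\newblock In {\em Advances in Neural Information Processing Systems}, pages 2465--2473, 2012.

\bibitem{cecini}
E.~Cecini, E.~De~Vito, and L.~Rosasco.
\newblock Multi-scale vector quantization with reconstruction trees.
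\newblock arXiv:1907.03875, 2019.

\bibitem{dassarma}
D.~Das~Sarma and D.~W. Matula.
\newblock Faithful bipartite {ROM} reciprocal tables.
\newblock In {\em 12th IEEE Symposium on Computer Arithmetic}, pages 17--28, 1995.

\bibitem{dasgupta}
S.~Dasgupta and Y.~Freund.
\newblock Random projection trees for vector quantization.
\newblock {\em IEEE Trans. Inform. Theory}, 55(7):3229--3242, 2009.

\bibitem{dinechin}
F.~de~Dinechin and A.~Tisserand.
\newblock Multipartite table methods.
\newblock {\em IEEE Trans. Comput.}, 54(3):319--330, 2005.

\bibitem{dvir}
Z.~Dvir, A.~Golovnev, and O.~Weinstein.
\newblock Static data structure lower bounds imply rigidity.
\newblock In {\em STOC}, pages 967--978, 2019.

\bibitem{eisenbrand}
F.~Eisenbrand, J.~Pach, T.~Rothvo{\ss}, and N.~B. Sopher.
\newblock Convexly independent subsets of the {M}inkowski sum of planar point sets.
\newblock {\em Electron. J. Combin.}, 15:N8, 2008.

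\bibitem{fang}
X.~Fang, W.~Mou, Y.~Yuan, D.~Kong, and T.~G.~J. Rudner.
\newblock A unified rate-distortion perspective on vector, product, and scalar quantization.
\newblock arXiv:2609.02107, 2026.

\bibitem{graf}
S.~Graf and H.~Luschgy.
\newblock {\em Foundations of Quantization for Probability Distributions}.
\newblock Springer, 2000.

\bibitem{gruber}
P.~M. Gruber.
\newblock Optimum quantization and its applications.
\newblock {\em Adv. Math.}, 186(2):456--497, 2004.

\bibitem{han}
T.~S. Han.
\newblock Nonnegative entropy measures of multivariate symmetric correlations.
\newblock {\em Inform. and Control}, 36(2):133--156, 1978.

\bibitem{jegou}
H.~J\'egou, M.~Douze, and C.~Schmid.
\newblock Product quantization for nearest neighbor search.
\newblock {\em IEEE Trans. Pattern Anal. Mach. Intell.}, 33(1):117--128, 2011.

\bibitem{juang}
B.-H. Juang and A.~H. Gray.
\newblock Multiple stage vector quantization for speech coding.
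\newblock In {\em ICASSP}, pages 597--600, 1982.

\bibitem{kedlaya}
K.~S. Kedlaya and C.~Umans.
\newblock Fast polynomial factorization and modular composition.
\newblock {\em SIAM J. Comput.}, 40(6):1767--1802, 2011.

\bibitem{kst}
T.~K\H{o}v\'ari, V.~T. S\'os, and P.~Tur\'an.
\newblock On a problem of {K}. {Z}arankiewicz.
\newblock {\em Colloq. Math.}, 3:50--57, 1954.

\bibitem{liao}
W.~Liao and M.~Maggioni.
\newblock Adaptive geometric multiscale approximations for intrinsically low-dimensional data.
\newblock {\em J. Mach. Learn. Res.}, 20(98), 2019.

\bibitem{maggioni}
M.~Maggioni, S.~Minsker, and N.~Strawn.
\newblock Multiscale dictionary learning: non-asymptotic bounds and robustness.
\newblock {\em J. Mach. Learn. Res.}, 17(2):1--51, 2016.

\bibitem{muller}
J.-M. Muller.
\newblock A few results on table-based methods.
\newblock {\em Reliable Computing}, 5(3):279--288, 1999.

\bibitem{roche}
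J.~R. Roche, R.~W. Yeung, and K.~P. Hau.
\newblock Symmetrical multilevel diversity coding.
\newblock {\em IEEE Trans. Inform. Theory}, 43(3):1059--1064, 1997.

\bibitem{toom}
A.~L. Toom.
\newblock The complexity of a scheme of functional elements realizing the multiplication of integers.
\newblock {\em Dokl. Akad. Nauk SSSR}, 150:496--498, 1963.

\end{thebibliography}

\end{document}
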